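\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{parskip}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ps}{\mathbf{p}}
\newcommand{\rs}{\mathbf{r}}
\DeclareMathOperator{\CS}{CS}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{One Buy Box Suffices: Stable Price Ladders for Any Number of Sellers with Log-Concave Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When buyers see prices for free but must pay to learn their values, sellers undercut one another in order to be inspected early. Friedler, Fu, Karlin and Tang proposed that a platform can stop this by making one seller prominent, as Amazon does with its Buy Box, and they characterized the common prices that can be sustained in this way. With many sellers, however, no common price survives unless the friction is so large that the buyer almost never searches. We prove that a single Buy Box stabilizes the market nonetheless. In their model, if values are i.i.d.\ with a log-concave density, then for every number of sellers and every non-degenerate inspection cost there is a prominence mechanism with an exact pure equilibrium. The sellers post distinct prices, and the cheapest one holds the Buy Box. If a seller deviates, the Buy Box passes to the rival priced just above the deviator. These equilibria also serve the buyer well. With three or more sellers, every small enough friction leaves her strictly better off than in the frictionless market. As the number of sellers grows, a suitable friction gives her nearly the whole first-best surplus, whereas a common price gives her essentially at most the expected value of a single seller.
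\end{abstract}

\section{Introduction}

On a retail platform, comparing prices takes a glance, while finding out how well an offer suits one's needs takes effort. A buyer therefore inspects cheap offers first and stops when she is satisfied. A seller who moves one cent below a rival is inspected before that rival and gains a discrete amount of demand. This makes prices unstable even among identical sellers, and it is a known obstacle in the theory of price-directed search \cite{AZ11,Arm17}.

Friedler, Fu, Karlin and Tang \cite{FFKT25} asked whether a platform can restore stability by presentation alone. Their instrument is modeled on Amazon's Buy Box: after seeing the prices, the platform lets the buyer inspect \emph{one} seller for free. They show that the prices sustainable in a symmetric equilibrium form an interval, which may be empty, and they exhibit two-seller markets in which it is not. They also find, largely by numerical experiments, that the buyer can gain when search becomes costlier.

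This leaves open whether one Buy Box can stabilize a market with many sellers. There is good reason for doubt. With two sellers, promoting one is the same as sending the other to the end of the queue. With $m$ sellers at a common price, a small price cut overtakes $m-1$ rivals, and the platform can put only one of them back in front. Indeed, for $m\ge4$ a common price is sustainable only if the buyer looks beyond the first seller with probability less than $2/m$ (Proposition~\ref{prop:common}). So it appears that stability in a large market requires shutting down search, and with it the benefit of having many sellers.

We show that, for log-concave values, there is no such trade-off once prices are allowed to differ.

\paragraph{Our Contributions.}
We work in the model of \cite{FFKT25}. There are $m$ sellers, values are i.i.d.\ on $[V,V+1]$ with $V\geq2$, and the inspection cost satisfies $0<c<\E[v]-V$. Our one additional assumption is that the density of values is log-concave. This covers both worked examples of \cite{FFKT25}, as well as truncated normal, logistic and exponential distributions.

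Our main result (Theorem~\ref{thm:main}) is that \emph{every} such market has a prominence mechanism with a pure equilibrium. No further condition on $m$ or $c$ is needed. The equilibrium is a \emph{price ladder} $p_1<\dots<p_m$, on which each seller earns exactly what they could earn by giving up on being inspected early and pricing optimally from the last position. At the ladder, the cheapest seller holds the Buy Box. When a seller moves, the Buy Box goes to the rival whose price is next up from the mover's. A price cut then fails to overtake the one rival it was aimed at, and we prove that this is always enough.

The difficulty is that a seller who jumps to another rung vacates their own, and so faces different rivals from those that the occupant of that rung faces. Because prices are strategic complements, this effect pulls sellers together, and it accumulates along the whole ladder. Against it the platform has a single position to take away, whose value vanishes as $c\to0$. The core of the proof (Lemma~\ref{lem:top}) compares these two quantities at every $m$ and $c$. It rests on a structural fact that may be useful elsewhere: apart from its jumps, demand under price-directed search is log-concave (Lemma~\ref{lem:mono}).

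We then turn to the buyer. For $m\ge3$ and all small enough $c>0$, a ladder gives her strictly more than the symmetric equilibrium of the market with no friction at all (Theorem~\ref{thm:small}). For every $m$ and $c$, her surplus at a ladder is within $(m+2)q^{m-1}$ of the most that any presentation with one prominent seller could give her, even at zero prices. Here $q<1$ depends only on the distribution and on $c$ (Theorem~\ref{thm:large}). If the platform also chooses $c$, her surplus tends to the first best $V+1$ as $m$ grows, while no common-price equilibrium gives her more than $\E[v]+2/m$ (Corollary~\ref{cor:sep}).

These are results on the existence and quality of equilibria. We do not claim uniqueness or convergence of any dynamics. Like the target price in \cite{FFKT25}, the ladder depends on the value distribution and on $c$. Unlike their standard mechanisms, ours is not anonymous: when a deviator exactly matches a rival's price, it favors the seller who did not move.

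\subsection*{Related Works}

The closest work is \cite{FFKT25}, whose model is a variant of Wolinsky's \cite{Wol86} with visible prices. Prominence was studied earlier in \cite{AVZ09,AZ11}. Chen, Huang and Lian \cite{CHL25} characterize the price pairs, symmetric or not, that a ranking rule can implement with two sellers. They recommend prices and rank a deviator last. Our mechanism also takes recommended prices as a parameter, but a single Buy Box cannot rank a deviator last when $m>2$. They also point out that an atom in the buyer's effective value blocks the usual log-concavity arguments. Yang, Horel and Dahleh \cite{YHD26} design smooth Buy Box rules for two sellers when only the featured offer sells.

Other work obtains pure equilibria by changing the buyer. Choi, Dai and Kim \cite{CDK18} and Haan, Moraga-Gonz\'alez and Petrikait\.e \cite{HMP18} add taste differences that are known before search and smooth out the jumps. Banerjee, Hssaine and Kamble \cite{BHK24} study local equilibria with lexicographic buyers. To our knowledge, no earlier result gives exact pure equilibria for all $m$ and $c$ in the i.i.d.\ model with one prominent seller.

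Several of our ideas have antecedents. Dispersed pure prices appear in Myatt and Ronayne \cite{MR19}, in a two-stage game where list prices can be cut but not raised. The reduction of all deviations to taking a rival's position recalls envy-free equilibria in position auctions \cite{EOS07}. The use of Pr\'ekopa's theorem in oligopoly is due to Caplin and Nalebuff \cite{CN91}. Lemma~\ref{lem:mono}(a) is a standard property of the reversed hazard rate order \cite{SS07}, and the rest of that lemma adapts to atoms the monotonicity properties that Quint \cite{Qui14} proved for smooth demand.

\subsection*{Organization}
Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:common} explains why common prices fail. Section~\ref{sec:ladder} gives the mechanism and proves the main theorem from a sequence of lemmas. Section~\ref{sec:surplus} studies consumer surplus. All remaining proofs are in the appendix.

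\section{Model and Preliminaries}\label{sec:prelim}

A unit-demand buyer faces $m\ge2$ sellers. Her values $v_1,\dots,v_m$ are drawn independently from a distribution $F$ with support $[V,V+1]$, where $V\ge2$. \textbf{Throughout, $F$ has a log-concave density $f$.} In particular, $f$ is bounded, and it is continuous and positive on $(V,V+1)$. We set $f=0$ elsewhere.

\paragraph{Order of Actions.}
The platform announces a \emph{prominence mechanism}, which maps each price profile to at most one prominent seller, possibly at random. The sellers then post nonnegative prices, each maximizing expected revenue. The buyer sees all prices and searches optimally with free recall. She may buy only from a seller she has inspected, and she may leave without buying. Inspection is free for the prominent seller and costs $c$ for any other. An \emph{equilibrium} is a pure Nash equilibrium of the sellers' game.

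We keep the non-degeneracy assumption of \cite{FFKT25}, namely $0<c<\bar c:=\E[v]-V$. Define $\theta\in(V,V+1)$ by $\E[(v-\theta)^+]=c$, and put
\[
q:=F(\theta),\qquad a:=1-q .
\]

\paragraph{Optimal Sequential Search.}
The buyer follows Weitzman's index policy \cite{Wei79}, whose outcome has a static description.

\begin{lemma}[\cite{KWW16,Arm17,CDK18}]\label{lem:kww}
Let $\kappa_i=v_i-p_i$ if seller $i$ is prominent, and $\kappa_i=\min(v_i,\theta)-p_i$ otherwise. The buyer purchases from a seller with the largest $\kappa_i$ if that number is nonnegative, and otherwise does not purchase. Her expected utility, the consumer surplus, is $\CS=\E[\max_i\kappa_i^+]$.
\end{lemma}

We call $\theta-\kappa_i$ the \emph{effective price} of seller $i$. The lowest effective price wins. For real $x$ let
\[
\Phi(x):=F(\theta-x),\qquad G(x):=1-\Phi(x),\qquad g(x):=f(\theta-x),\qquad \varphi(x):=g(x)/\Phi(x),
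\]
where $\varphi$ is used only when $\Phi>0$. Thus $\Phi(0)=q$ and $G(0)=a$. The effective price of a non-prominent seller who posts $t$ is $t+(\theta-v)^+$. Its law $\nu_t$ has an atom of mass $a$ at $t$ and density $g(y-t)$ at $y>t$. This atom is the source of the jumps in demand.

\paragraph{Log-Concavity.}
Pr\'ekopa's theorem \cite{Pre73} states that integrating a log-concave function over some of its variables leaves a log-concave function of the others. In particular $\Phi$ and $G$ are log-concave, so
\begin{equation}\label{eq:lc}
\varphi \text{ is nondecreasing}\qquad\text{and}\qquad g/G\text{ is nonincreasing.}
\end{equation}

\section{Non-Existence of Common Prices with Many Sellers}\label{sec:common}

When all sellers post the same price, $q$ is the probability that the first seller inspected does not end the search. The following elementary observation shows that $q$ must be tiny for such a profile to be stable.

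\begin{proposition}\label{prop:common}
Let $m\ge4$. If $(t,\dots,t)$ is an equilibrium of some prominence mechanism, then $q<2/m$, and the consumer surplus is at most $\E[v]+2/m$.
\end{proposition}

For uniform values, for example, a common price requires $c>(1-2/m)^2\,\bar c$. We are therefore led to asymmetric equilibria.

\section{Price Ladders and the Next-Price-Up Mechanism}\label{sec:ladder}

\subsection{The Mechanism}

\begin{definition}
Let $\ps$ be a reference profile of distinct prices. The \emph{Next-Price-Up mechanism} acts as follows. If exactly one seller departs from $\ps$, posting $t$, and some other seller's price is at least $t$, then the cheapest such seller becomes prominent. In all other cases a cheapest seller becomes prominent, with ties broken uniformly.
\end{definition}

The rule refers to $F$ and $c$ only through the reference profile, which we now construct. In the rest of this section, demand is computed as if the buyer had to purchase. The proof of Theorem~\ref{thm:main} shows that this is harmless.

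For rival prices $\rs\in[0,1]^{m-1}$, define
\[
D^\infty(t;\rs):=\int\prod_l\Phi(y-r_l)\dd\nu_t(y),\qquad \rho(\rs):=\max_{t\geq0}\;t\,D^\infty(t;\rs).
\]
Here $D^\infty$ is the demand that a seller would have if all rivals were prominent. For $t>\max_l r_l$ it is the seller's actual demand, whichever rival is prominent, because the seller is inspected last in any case. We will see that the maximizer is unique, and we call it $\tau(\rs)$.

Given $\ps$, let $D_i(t)$ be seller $i$'s demand at price $t$ when the others post $\ps_{-i}$, no one is prominent, and $i$ loses ties. Write $\rho_i:=\rho(\ps_{-i})$ and $\tau_i:=\tau(\ps_{-i})$.

\begin{definition}
A \emph{price ladder} is a profile $0<p_1<\dots<p_m\le1$ such that $p_m=\tau_m$ and $p_iD_i(p_i)=\rho_i$ for every $i$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $F$ have a log-concave density on $[V,V+1]$, with $V\ge2$. For every $m\ge2$ and every $c\in(0,\bar c)$, a price ladder exists. Every price ladder $\ps$ is an equilibrium of the Next-Price-Up mechanism with reference profile $\ps$.
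\end{theorem}

\subsection{The Shape of Demand}

Fix a non-prominent seller, and describe each rival $l$ by the probability $H_l(y)$ that their effective price exceeds $y$. We allow two kinds of rivals.
\begin{itemize}
\item An \emph{ordinary} rival at price $r_l$ has $H_l(y)=1$ for $y<r_l$ and $H_l(y)=\Phi(y-r_l)$ for $y\ge r_l$. This is a non-prominent seller. Ordinary rivals are assumed to have distinct prices.
\item A \emph{smooth} rival has a Lipschitz, nonincreasing $H_l$ with values in $[0,1]$, whose hazard rate $\psi_l=-H_l'/H_l$ is nondecreasing. A prominent seller, with $H_l(y)=\Phi(y-r_l)$, is an example.
\end{itemize}
Let $M=\prod_lH_l$. With ties lost, the seller's demand at price $t$ is
\begin{equation}\label{eq:D}
D(t)=\int M\dd\nu_t=aM(t)+\int_0^\infty M(t+x)g(x)\dd x .
\end{equation}
When $D(t)>0$, we write $\E_t$ for expectation under the probability measure $M\dd\nu_t/D(t)$.

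Define the \emph{marginal demand lost to rival $l$} by $J_l(t):=\int M\psi_l\dd\nu_t$ if $l$ is smooth. If $l$ is ordinary, define
\begin{equation}\label{eq:J}
J_l(t):=\begin{cases}
\int M(y)\varphi(y-r_l)\dd\nu_t(y), & r_l\le t,\\[4pt]
aM(r_l-)\,g(r_l-t)+\int_{y>r_l}M(y)\varphi(y-r_l)\dd\nu_t(y), & r_l>t .
\end{cases}
\end{equation}
Three facts follow from \eqref{eq:D} and the product rule. First, between the prices of ordinary rivals, $D$ is Lipschitz and $-D'=\sum_lJ_l$ almost everywhere. Second, at the price $r_l$ of an ordinary rival, $D$ drops by $a^2M(r_l-)$. Third, on either side of $t$, demand is Lipschitz in a rival's price $r_l$, with derivative $J_l(t)$ almost everywhere. Put
\[
K_l(t):=J_l(t)/D(t),\qquad \eta(t):=\sum_lK_l(t).
\]

\begin{lemma}\label{lem:mono}
Let $t\le t'$ and $D(t')>0$.
\begin{enumerate}[(a)]
\item $\E_t[\chi]\le\E_{t'}[\chi]$ for every nondecreasing $\chi$ that is bounded below.
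\item $K_l(t)\le K_l(t')$ for every rival $l$. Hence $\eta$ is nondecreasing.
\item If $j$ and $l$ are ordinary rivals with $r_j\le\min(t,r_l)$, then $J_l(t)\le J_j(t)$.
\item If $\hat M=M\chi$ on $[t,\infty)$, where $\chi$ is nonnegative and nonincreasing, then the corresponding demand satisfies $\hat D(t')D(t)\le D(t')\hat D(t)$.
\end{enumerate}
\end{lemma}

Part (b) says that $\log D$ is a concave function plus a step function. The next lemma concerns the last position.

\begin{lemma}\label{lem:last}
On $[0,1]^{m-1}$ the following hold.
\begin{enumerate}[(a)]
\item The maximizer $\tau(\rs)$ is unique, lies in $(0,1]$, and is nondecreasing in $\rs$. Both $\tau$ and $\rho$ are continuous, and $\rho>0$.
\item Suppose $\tau(\rs)\ge\max_lr_l$, and let $K_l$ be the value of $K_l(\tau(\rs))$ for the demand $D^\infty(\cdot\,;\rs)$. Then $\sum_lK_l=1/\tau(\rs)$, and for every $\rs'$,
\[
\rho(\rs')\le\rho(\rs)\exp\Big(\sum_lK_l\,(r_l'-r_l)\Big).
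\]
\end{enumerate}
\end{lemma}

\subsection{Stability of Price Ladders}

\begin{lemma}\label{lem:exist}
A price ladder exists.
\end{lemma}

Fix a ladder. The vector $\ps_{-i}$ dominates $\ps_{-m}$ coordinatewise, so $\tau_i\ge p_m$ for every $i$. Two quantitative lemmas carry the argument. The first says that the top step of the ladder is not too short.

\begin{lemma}\label{lem:gap}
If $m\ge3$, then $\delta:=1-p_{m-1}/p_m$ satisfies $\delta\ge\min(a,1/3)$.
\end{lemma}

The second says that the most expensive seller does not gain by matching any lower price and losing the tie.

\begin{lemma}\label{lem:top}
For every $j<m$, we have $p_jD_m(p_j)\le\rho_m$.
\end{lemma}

The idea is as follows. Suppose that seller $m$ gained by matching $p_j$. Seller $j$, who wins the tie at that price, only breaks even against the last position. So the jump in demand at $p_j$ must be small. On the other hand, demand is log-concave apart from its jumps, so the deviation can pay only if the jumps above $p_j$ are large in total, and each of them is smaller than the jump at $p_j$. To turn this into a contradiction, we take the highest profitable rung and show that the jumps above it are concentrated towards its end of the ladder.

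\begin{proof}[Proof of Theorem~\ref{thm:main}]
Existence is Lemma~\ref{lem:exist}. Let $\ps$ be a ladder. At $\ps$, seller $1$ is prominent and $p_1\le V$, so the buyer always purchases. Prominence changes seller $1$'s effective price only when $v_1>\theta$, and then seller $1$ wins with or without it. Hence seller $i$ earns $p_iD_i(p_i)=\rho_i$. The option not to buy can only lower a deviator's demand, so we ignore it.

Let seller $i$ deviate to $t>0$. If $t$ exceeds all other prices, the revenue is $tD^\infty(t;\ps_{-i})\le\rho_i$. Otherwise some rival $j$ with $p_j\ge t$ becomes prominent. Let $D$ be seller $i$'s demand function when $j$ is prominent. No ordinary rival has a price in $[t,p_j]$, so $D$ has no jumps there. By Lemmas~\ref{lem:mono}(b) and~\ref{lem:last}(b), $\eta(s)\le\eta(\tau_i)=1/\tau_i\le1/s$ on that interval. So $sD(s)$ is nondecreasing on it, and the revenue is at most $p_jD(p_j)=p_jD_i(p_j)$. It remains to show that $p_jD_i(p_j)\le\rho_i$ for all $j\ne i$.

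\emph{Upward moves, $j>i$.} On $[p_j,\infty)$, seller $j$'s function $M$ is seller $i$'s times $\Phi(y-p_i)/\Phi(y-p_j)$, with $0/0$ read as $0$. This factor is nonincreasing by \eqref{eq:lc}. By the ladder condition and Lemma~\ref{lem:mono}(d),
\[
\frac{p_j}{\tau_j}=\frac{D_j(\tau_j)}{D_j(p_j)}\le\frac{D_i(\tau_j)}{D_i(p_j)} .
\]
Hence $p_jD_i(p_j)\le\tau_jD_i(\tau_j)\le\rho_i$, where the last step uses $\tau_j\ge p_m$.

\emph{Downward moves, $j<i$.} The case $i=m$ is Lemma~\ref{lem:top}, so let $i<m$. Let $\Psi(t,r)$ be the demand at price $t$ against ordinary rivals at the prices $p_l$, $l\ne i,m$, and one more at $r\in[p_i,p_m]$. Then $\Psi(\cdot,p_i)=D_m$ and $\Psi(\cdot,p_m)=D_i$. Lemma~\ref{lem:mono}(b) gives $\partial_r\log\Psi(p_j,r)\le\partial_r\log\Psi(p_m,r)$ for almost every $r$. Integrating over $r$,
\[
\frac{D_i(p_j)}{D_m(p_j)}\le\frac{D_i(p_m)}{D_m(p_m)}\le\frac{\rho_i}{\rho_m}.
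\]
Lemma~\ref{lem:top} now gives $p_jD_i(p_j)\le\rho_i$.
\end{proof}

\section{Analysis of Consumer Surplus}\label{sec:surplus}

Without inspection costs the model is that of Perloff and Salop \cite{PS85}. Its symmetric equilibrium price and consumer surplus are
\[
t_0=\Big(m(m-1)\int f(v)^2F(v)^{m-2}\dd v\Big)^{-1},\qquad \CS_0=\E[\max_iv_i]-t_0 .
\]
A small friction costs the buyer $O(c)$ directly. By Lemma~\ref{lem:gap}, it lowers prices by at least a constant multiple of $a$, which is much larger than $c$.

\begin{theorem}\label{thm:small}
Fix $m\ge3$ and $F$ as in Theorem~\ref{thm:main}. As $c\to0$, the consumer surplus at every price ladder satisfies
\[
\CS\ge\CS_0+\Big(\frac{m-1}{m}\,t_0-o(1)\Big)a .
\]
In particular, $\CS>\CS_0$ for all sufficiently small $c>0$.
\end{theorem}

With one prominent seller and any nonnegative prices, Lemma~\ref{lem:kww} bounds the consumer surplus by $\E[\max(v,\theta)]=\theta+c$. In a large market a ladder almost attains this bound, because most purchases occur on its lowest rungs.

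\begin{theorem}\label{thm:large}
Under the assumptions of Theorem~\ref{thm:main}, every price ladder satisfies $p_i\le q^{m-i}/a$ for all $i$, and
\[
\CS\ge\theta+c-(m+2)\,q^{m-1}.
\]
\end{theorem}

With no prominent seller, the consumer surplus is at most $\theta$. So for fixed $c$ and large $m$, a ladder is also better for the buyer than any outcome, pure or mixed, of the market without a Buy Box.

Now choose $c$ so that $a=m^{-1/2}$. Then $\theta\to V+1$ and $(m+2)q^{m-1}\to0$. Together with Proposition~\ref{prop:common}, this gives the following separation.

\begin{corollary}\label{cor:sep}
Fix $F$ as in Theorem~\ref{thm:main}. There are inspection costs $c_m\in(0,\bar c)$, prominence mechanisms and equilibria whose consumer surplus tends to $V+1$ as $m\to\infty$. For $m\ge4$, no equilibrium with a common price, under any prominence mechanism and any $c\in(0,\bar c)$, has consumer surplus above $\E[v]+2/m$.
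\end{corollary}

\section{Conclusion}

With i.i.d.\ log-concave values, one prominent position can stabilize any number of sellers at any non-degenerate inspection cost. What it cannot do in a large market with active search is hold them at the same price. The cheapest seller can keep the Buy Box in equilibrium, provided that the Buy Box is not handed to a seller for becoming the cheapest.

Two questions seem especially natural. One is whether a single Buy Box still suffices when sellers differ in production costs or value distributions. The other concerns dynamics. If the reference profile is taken to be the previous prices, the Next-Price-Up rule needs no knowledge of the market at all, and every ladder is a rest point for myopic sellers. We do not know whether natural repricing algorithms reach a rest point under this rule.

\appendix

\section{Omitted Proofs from Section~\ref{sec:common}}

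\begin{proof}[Proof of Proposition~\ref{prop:common}]
If $t=0$, a small positive price $t'$ has demand at least $a\Phi(t')^{m-1}>0$ and is a profitable deviation. If $t>V$, some seller earns at most $(V+1)/m<V-1$, and the price $V-1$ would capture the whole market. So $0<t\le V$.

Some seller $i$ has demand at most $1/m$. At any lower price, $i$ sells whenever $v_i\ge\theta$ and the prominent rival, if there is one, has value below $\theta$. Seller $i$ also sells whenever $v_i<\theta$ is the highest value. Letting the price cut tend to zero gives $aq+q^m/m\le1/m$, that is,
\[
q\le\frac{1+q+\dots+q^{m-1}}{m}\le\frac{1+q+q^2+q^3}{4}.
\]
The outer inequality reads $(1-q)(1-2q-q^2)\ge0$, so $q<1/2$. The first inequality then gives $mq\le1/(1-q)<2$. Finally, $\CS\le\E[\max(v,\theta)]\le\E[v]+q$.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:ladder}}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
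(a) The distribution function $G(x)\mathbf 1[x\ge0]$ of $\nu_0$ is log-concave. So the ratio $\nu_{t'}(-\infty,y]/\nu_t(-\infty,y]$ is nondecreasing in $y\ge t$. Fix $y_0\ge t$, and let $k$ be the value of this ratio at $y_0$. The signed measure $\sigma=\nu_{t'}-k\nu_t$ has cumulative mass at most $0$ before $y_0$, exactly $0$ at $y_0$, and at least $0$ afterwards. Since $M$ is nonnegative and nonincreasing, it is a mixture of indicators of left half-lines. Hence
\[
\int_{y\le y_0}M\dd\sigma\le0\le\int_{y>y_0}M\dd\sigma .
\]
It follows that the event $y>y_0$ is at least as likely under $\E_{t'}$ as under $\E_t$, which proves (a). This argument applies to any nonnegative nonincreasing weight in place of $M$.

(b) If $l$ is smooth, or ordinary with $r_l\le t$, the claim follows from (a) and \eqref{eq:lc}. Let $l$ be ordinary with price $r>t$. Write $K_l(t)=\E_t[\chi_t]$, where $\chi_t(y)=\varphi(y-r)$ for $y\ge r$, and for $y<r$,
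\[
\chi_t(y)=\beta(t):=\frac{aM(r-)\,g(r-t)}{\int_{y<r}M\dd\nu_t}=a\cdot\frac{g(r-t)}{G(r-t)}\cdot\frac{M(r-)}{\E_{y\sim\nu_t}[M(y)\mid y<r]} .
\]
The conditional expectation is at least $M(r-)$. It is nonincreasing in $t$, by (a) with the weight $\mathbf 1[y<r]$. So by \eqref{eq:lc}, $\beta$ is nondecreasing and
\begin{equation}\label{eq:beta}
\beta(t)\le g(0)=q\,\varphi(0).
\end{equation}
Thus $\chi_t(y)$ is nondecreasing in both $y$ and $t$. By (a), $K_l(t)\le\E_{t'}[\chi_t]\le K_l(t')$. When $t'\ge r$, the last step is an equality.

(c) If $r_l\le t$, use $\varphi(y-r_l)\le\varphi(y-r_j)$. If $r_l>t$, then \eqref{eq:beta} gives $\chi_t(y)\le\varphi((y-r_l)^+)\le\varphi(y-r_j)$ for $y\ge t$.

(d) We have $\hat D(s)/D(s)=\E_s[\chi]$ for $s=t,t'$. Apply (a) to $-\chi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:last}]
The demand $D^\infty(t;\rs)$ is the probability that $\min(v,\theta)-t>v_l-r_l$ for all rivals $l$. These inequalities define a convex set in the values and prices jointly. By Pr\'ekopa's theorem,
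\[
U(t,\rs):=\log t+\log D^\infty(t;\rs)
\]
is jointly concave, and it is strictly concave in $t$ where finite. Also, $D^\infty$ is continuous, positive for small $t$, and zero for $t\ge2$. So $\tau$ is unique and positive, $\rho$ is positive, and both are continuous by the maximum theorem.

Let $\rs\le\rs'$. Passing from $\rs'$ to $\rs$ multiplies $M$ by a nonincreasing function. By Lemma~\ref{lem:mono}(d), every $t<\tau(\rs)$ earns less than $\tau(\rs)$ against $\rs'$, as it does against $\rs$. Hence $\tau(\rs')\ge\tau(\rs)$.

Suppose $\tau(\rs)\ge\max_lr_l$. Demand is positive there, so each $\tau(\rs)-r_l$ lies in $[0,L)$, where $L:=\theta-V$. The function $g$ is continuous near these points. By \eqref{eq:D}, $U$ is therefore differentiable at $(\tau(\rs),\rs)$, with $\partial_{r_l}U=K_l$ and $\partial_tU=1/\tau(\rs)-\sum_lK_l=0$. A concave function lies below its tangent plane, which proves (b).

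Finally, suppose $t:=\tau(\rs)>1$. The function $M$ is $\Phi(y-t)$ times a nonincreasing function. Letting $t'\downarrow t$ in Lemma~\ref{lem:mono}(d) shows that $\eta(t)$ is at least its value against a single prominent rival at price $t$. That is,
\[
\frac1t=\eta(t)\ge\frac{a\,g(0)+\int_0^Lg^2}{aq+q^2/2}.
\]
By Cauchy--Schwarz, $\int_0^Lg^2\ge q^2/L$. Also $(1-L)\varphi(0)\ge\int_{L-1}^0\varphi=\log(1/q)\ge a$. So the numerator is at least $q\big(a^2/(1-L)+q^2/L\big)\ge q(a+q)^2=q$. The denominator is at most $q$. Hence $t\le1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
Parametrize ordered profiles by $(s_1,\dots,s_{m-1},p_m)\in[0,1]^m$, with $p_j=s_jp_{j+1}$. If no one is prominent and ties go to the lower index, seller $j$'s demand is
\[
\bar D_j=a\prod_{l<j}\Phi(p_j-p_l)+\int_0^\infty\prod_{l\ne j}H_l(p_j+x)\,g(x)\dd x .
\]
This is continuous in the parameters by dominated convergence. Put $\Gamma_j=p_j\bar D_j-\rho(\ps_{-j})$. Consider the map that sends $p_m$ to $\tau(\ps_{-m})$, and each $s_j$ to the point of $[0,1]$ nearest to $s_j-\Gamma_j$. By Lemma~\ref{lem:last}(a) and Brouwer's theorem, it has a fixed point.

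At a fixed point, $p_m>0$ and $\Gamma_m=0$. In particular $\bar D_m>0$, so $\Phi(p_m-p_1)>0$. Suppose inductively that $p_{j+1}>0$ and $\Gamma_{j+1}=0$. If $s_j=0$, then $\Gamma_j<0$ and the map increases $s_j$. If $s_j=1$, then sellers $j$ and $j+1$ face the same rival prices, so
\[
\Gamma_j=\Gamma_{j+1}+p_j\,a^2\prod_{l<j}\Phi(p_j-p_l)>0,
\]
and the map decreases $s_j$. Hence $0<s_j<1$ and $\Gamma_j=0$. The fixed point is a ladder.
\end{proof}

In the next two proofs, write $\bar p=p_m$, and let $K_l$ denote $K_l(\bar p)$ for seller $m$. By Lemmas~\ref{lem:mono}(c) and~\ref{lem:last}(b),
\begin{equation}\label{eq:K}
K_1\ge\dots\ge K_{m-1}>0,\qquad\sum_{l<m}K_l=\frac1{\bar p},\qquad\rho_j\le\rho_m\exp\Big(\sum_{l=j}^{m-1}K_l\,(p_{l+1}-p_l)\Big).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Suppose $\delta<\min(a,1/3)$. Write $r=p_{m-1}$ and $N(y)=\prod_{l\le m-2}\Phi(y-p_l)$, and put
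\[
Z=D_m(\bar p),\qquad C=D_{m-1}(\bar p),\qquad X=\frac{D_{m-1}(r)}{Z},\qquad\alpha=\frac{D_{m-1}(\bar p-)}{D_{m-1}(r)},\qquad b=K_{m-1}(\bar p-r).
\]
Since $m\geq3$, \eqref{eq:K} and the ladder conditions give
\begin{equation}\label{eq:X}
b\le\delta/2,\qquad X\le e^b/(1-\delta).
\end{equation}
We bound from below the demand that seller $m-1$ gains in moving from $\bar p$ down to $r$. Below, $J_l(t)$ refers to seller $m-1$, and $t\in[r,\bar p)$.

\emph{The jump.} We have $D_{m-1}(\bar p-)=C+a^2N(\bar p)$. Since $N$ has at least one factor, \eqref{eq:lc} gives $N(\bar p+x)\le N(\bar p)\Phi(x)/q$ for $x\ge0$. So $C\le N(\bar p)(aq+q^2/3)$, and
\[
\frac{D_{m-1}(\bar p-)}{C}\ge1+\frac{3a^2}{(1-a)(1+2a)}.
\]
The right side increases in $a$. Replacing $a$ by $\delta$ yields
\begin{equation}\label{eq:w}
D_{m-1}(\bar p-)\ge wC,\qquad\text{where }w:=\frac{1-\epsilon}{1-\delta}\text{ and }\epsilon:=\frac{\delta(1-\delta)}{1+2\delta}.
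\end{equation}

\emph{Rival $m$.} By \eqref{eq:J}, $J_m(t)=\int N(y)g(y-t)\dd\nu_{\bar p}(y)$. Hence $J_m(r)=K_{m-1}Z$ and $\int_r^{\bar p}J_m=C-Z$. Lemma~\ref{lem:mono}(b) gives $J_m(t)\ge\alpha J_m(r)$, so
\begin{equation}\label{eq:pair}
C-Z=\int_r^{\bar p}J_m(t)\dd t\ge\alpha bZ .
\end{equation}

\emph{Rivals $l\le m-2$.} We claim that $J_l(t)\ge K_lZ$. Let $N_l$ be $N$ without its $l$th factor. Then
\[
J_l(t)=\int N_l(y)\,g(y-p_l)\,H_m(y)\dd\nu_t(y),\qquad K_lZ=\int N_l(y)\,g(y-p_l)\,\Phi(y-r)\dd\nu_{\bar p}(y).
\]
On $y>\bar p$ the first integral dominates the second, because \eqref{eq:lc} gives
\[
\Phi(y-\bar p)\,g(y-t)\ge\Phi(y-t)\,g(y-\bar p)\ge\Phi(y-r)\,g(y-\bar p).
\]
For $t\le y<\bar p$, we have $H_m(y)=1$, and log-concavity of $G$ gives
\[
g(y-p_l)\ge g(\bar p-p_l)\frac{G(y-p_l)}{G(\bar p-p_l)}\ge g(\bar p-p_l)\frac{G(y-t)}{G(\bar p-t)}.
\]
Moreover, $\int_{y<\bar p}G(y-t)\dd\nu_t=\frac12\big(a^2+G(\bar p-t)^2\big)\ge a\,G(\bar p-t)$. So this range contributes at least $aN_l(\bar p)g(\bar p-p_l)$ to $J_l(t)$. That is at least the contribution of the atom of $\nu_{\bar p}$ to $K_lZ$, and the claim follows. Summing over $l$ and integrating,
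\begin{equation}\label{eq:others}
\sum_{l\le m-2}\int_r^{\bar p}J_l(t)\dd t\ge(\delta-b)Z .
\end{equation}

\emph{The contradiction.} By \eqref{eq:w} and \eqref{eq:pair}, $\alpha X\ge w(1+\alpha b)$. So $X>wb$ and $\alpha\ge w/(X-wb)$. By \eqref{eq:pair} and \eqref{eq:others}, $(1-\alpha)X\ge\delta-b+\alpha b$. So $1-\alpha\ge\delta/(X+b)$. Adding these bounds and using \eqref{eq:X},
\[
1\ge\frac{1-\epsilon}{e^b-(1-\epsilon)b}+\frac{\epsilon(1+2\delta)}{e^b+(1-\delta)b}.
\]
Both denominators increase in $b$, and $e^{\delta/2}\le1+\delta/2+\delta^2/7$ for $\delta\le1/3$. So they are at most $1+\epsilon\delta/2+\delta^2/7$ and $1+\delta-\delta^2/3$, respectively. The first fraction is thus at least $1-\epsilon-\epsilon\delta/2-\delta^2/7$. The second is at least $\epsilon(1+6\delta/7)$, because
\[
1+2\delta-\Big(1+\frac{6\delta}7\Big)\Big(1+\delta-\frac{\delta^2}3\Big)=\frac\delta7\,(1-3\delta)\Big(1-\frac{2\delta}3\Big)\ge0 .
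\]
Their sum is at least $1+\delta(5\epsilon-2\delta)/14$. This exceeds $1$, since $\epsilon/\delta>2/5$ when $\delta<1/3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:top}]
In this proof $D$, $M$, $J_l$ and $\eta$ all refer to seller $m$. Suppose the lemma fails, and let $j$ be the largest index with $p_jD(p_j)>\rho_m$. Since $D=D^\infty(\cdot\,;\ps_{-m})$ on $[p_{m-1},\infty)$, we have $j\le m-2$. In particular $m\ge3$. Put
\[
p=p_j,\qquad d=\bar p-p,\qquad x=d/\bar p\in(0,1),\qquad B=D(p),
\]
and for $l<m$,
\[
u_l=dK_l,\qquad S_l=\frac1B\int_p^{\bar p}J_l(t)\dd t,\qquad\Delta_l=\frac{a^2M(p_l-)}{B}.
\]
By \eqref{eq:K}, the $u_l$ are nonincreasing and sum to $x$. For $j\le i\le m$ let $\gamma_i=(p_i-p)/d$ and $k_i=i-j$. Let $\mu_i=u_{i-1}-u_i\geq0$ for $j<i<m$, and let $\mu_m=u_{m-1}$. Summation by parts gives
\begin{equation}\label{eq:layers}
z:=\sum_{l=j}^{m-1}K_l\,(p_{l+1}-p_l)=\sum_{i=j+1}^m\mu_i\gamma_i,\qquad x\ge\sum_{l=j}^{m-1}u_l=\sum_{i=j+1}^m\mu_ik_i .
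\end{equation}
In particular $0<z\le x$. We use three power series:
\begin{gather*}
\zeta(z)=\frac{e^z-1}{z}-1=\sum_{s\ge1}\frac{z^s}{(s+1)!},\qquad
\omega(x)=1+\frac{(1-x)\log(1-x)}{x}=\sum_{s\ge1}\frac{x^s}{s(s+1)},\\
\lambda(x)=-\log(1-x)-x=\sum_{s\ge2}\frac{x^s}{s}.
\end{gather*}
Write $\zeta$ for $\zeta(z)$. Comparing coefficients,
\begin{equation}\label{eq:series}
\zeta\le\frac zx\,\omega(x)\le\frac zx\cdot\frac{\lambda(x)}x .
\end{equation}

\emph{Step 1: seller $j$'s ladder condition.}
Let $N=\prod_{l\ne j,m}H_l$. Then $D_j(p)-B=\int N\,(H_m-H_j)\dd\nu_p$. The atom of $\nu_p$ contributes $a^2N(p)=B\Delta_j$. The rest is
\[
\int_p^\infty N(y)\big(H_m(y)-H_j(y)\big)g(y-p)\dd y=\int_p^{\bar p}\!\int N(y)\,g(y-p)\dd\nu_t(y)\dd t=BS_j,
\]
because the measure $\int_p^{\bar p}\nu_t\dd t$ has density $H_m-H_j$. By \eqref{eq:K}, $pD_j(p)=\rho_j\le\rho_me^z<pBe^z$. Therefore
\begin{equation}\label{eq:goal}
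\Delta_j+S_j<e^z-1=(1+\zeta)z .
\end{equation}
The remaining steps prove the opposite inequality.

\emph{Step 2: where the deviator's extra demand comes from.}
We have $D(\bar p)/B<p/\bar p=1-x$. Splitting $B-D(\bar p)$ into jumps and marginal demands gives
\begin{equation}\label{eq:account}
\sum_{j<l<m}\Delta_l>\sum_{l<m}(u_l-S_l).
\end{equation}
We claim that
\begin{equation}\label{eq:S}
S_l\le u_l\ \text{ for all }l,\qquad S_l\le S_j\ \text{ for }l\ge j,\qquad S_{m-1}\le\big(1-\omega(x)\big)u_{m-1}.
\end{equation}
The first two bounds follow from parts (b) and (c) of Lemma~\ref{lem:mono}.

For the third, replace rival $m-1$ by the smooth rival with survival function $\Phi((y-p_{m-1})^+)$. Call the resulting functions $\tilde M$ and $\tilde D$. Thus $\tilde M=qM$ below $p_{m-1}$, and $\tilde M=M$ from $p_{m-1}$ on. By \eqref{eq:beta} and Lemma~\ref{lem:mono}(a), for $t\in[p,\bar p]$,
\[
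J_{m-1}(t)\le\int\tilde M(y)\,\varphi\big((y-p_{m-1})^+\big)\dd\nu_t(y)\le K_{m-1}\tilde D(t).
\]
We next show that $t\tilde D(t)\le\rho_m$ on $[p,\bar p]$. This is clear for $t\ge p_{m-1}$. Let $t\in[p_{l-1},p_l)$ with $j<l<m$. Lemma~\ref{lem:mono}(b) gives $-\tilde D'/\tilde D\le1/\bar p$ on this interval, so $t\tilde D(t)\le p_l\tilde D(p_l-)$. Since $\tilde M(p_l-)=qM(p_l-)=M(p_l)$ and $\tilde M\le M$, formula \eqref{eq:D} gives $\tilde D(p_l-)\le D(p_l)$. Finally, $p_lD(p_l)\le\rho_m$ by the choice of $j$. It follows that
\[
S_{m-1}\le K_{m-1}\frac{\rho_m}B\log\frac{\bar p}p\le K_{m-1}\,p\log\frac{\bar p}p=\big(1-\omega(x)\big)u_{m-1}.
\]

\emph{Step 3: the jumps are concentrated towards $p$.}
Let $\ell_l=\log\big(D(p_l-)/D(p_l)\big)$. Since $D(p_l-)\ge aM(p_l-)$, we have $\ell_l\le\bar\ell:=\log(1/q)$. Let $R_i=\sum_{i<l<m}\ell_l$, and
\[
Y(t)=\int_t^{\bar p}\Big(\frac1s-\eta(s)\Big)\dd s=\lambda\Big(1-\frac t{\bar p}\Big)+\int_t^{\bar p}\Big(\frac1{\bar p}-\eta(s)\Big)\dd s .
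\]
Then $\log\big(p_iD(p_i)/\rho_m\big)=R_i-Y(p_i)$. By the choice of $j$, we have $R_j>Y(p)$, and $R_i\le Y(p_i)$ for $i>j$.

By Lemma~\ref{lem:mono}(b), the last integral above is a nonnegative convex function of $t$ that vanishes at $\bar p$. Also $\lambda((1-\gamma_i)x)\le(1-\gamma_i)^2\lambda(x)$. Hence $R_j>\lambda(x)$, and
\[
Y(p_i)\le(1-\gamma_i)Y(p)-\gamma_i(1-\gamma_i)\lambda(x).
\]
For $j<i<m$ we have $1-\gamma_i\ge\delta/x$, so
\begin{equation}\label{eq:star}
1-\frac{R_i}{R_j}\ge\gamma_i(1+\delta\sigma),\qquad\text{where }\sigma:=\frac{\lambda(x)}{xR_j}.
\end{equation}
In particular $k_i\bar\ell\ge R_j-R_i\ge\gamma_iR_j$, and this also holds for $i=m$. By \eqref{eq:layers},
\begin{equation}\label{eq:z}
z\le x\,\bar\ell/R_j .
\end{equation}

Now set
\[
\Omega=\max\Big\{1,\ \sum_{j<l<m}\Delta_l/\Delta_j\Big\},\qquad W_i=\min\{1,\ k_i/\Omega\}.
\]
For $l>j$ we have $M(p_l-)\le M(p)=qM(p-)$, so $\Delta_l\le q\Delta_j$. Hence $\Omega\le k_{m-1}$ and $W_{m-1}=1$. The ratio $B\Delta_l/\ell_l$ is the logarithmic mean of $D(p_l-)$ and $D(p_l)$, so it is nonincreasing in $l$. Therefore, if $\Omega>1$, then for $j<i<m$,
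\begin{equation}\label{eq:cum}
\frac{k_i}\Omega\ge\frac1q\cdot\frac{\sum_{j<l\le i}\Delta_l}{\sum_{j<l<m}\Delta_l}\ge\frac1q\Big(1-\frac{R_i}{R_j}\Big)\ge\gamma_i\,\frac{1+\delta\sigma}{q}.
\end{equation}

\emph{Step 4: $W_i\ge(1+\zeta)\gamma_i$ for $j<i<m$.}
It suffices to show that
\begin{equation}\label{eq:two}
\frac{xz}2\le\delta\qquad\text{and}\qquad\frac{1+\delta\sigma}q\ge1+\zeta .
\end{equation}
Indeed, the first inequality gives $\gamma_i\le1-\delta/x\le1-z/2\le z/(e^z-1)=1/(1+\zeta)$, which settles the case $W_i=1$. If $W_i<1$, then $\Omega>1$, and the second inequality combines with \eqref{eq:cum}. By Lemma~\ref{lem:gap}, there are two cases.
\begin{itemize}
\item \emph{Case $\delta\ge a$.} Then $x\ge a$, so
\[
\frac{\bar\ell}a=\sum_{s\ge0}\frac{a^s}{s+1}\le\sum_{s\ge0}\frac{2x^s}{s+2}=\frac{2\lambda(x)}{x^2}.
\]
By \eqref{eq:z} and $R_j>\lambda(x)$, we get $xz/2\le\bar\ell x^2/(2\lambda(x))\le a\le\delta$. By \eqref{eq:series} and \eqref{eq:z}, $\zeta\le\sigma\bar\ell\le\sigma a/q\le\sigma\delta/q$. This proves \eqref{eq:two}.
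\item \emph{Case $1/3\le\delta<a$.} For $i<m$ we have $\gamma_i/k_i\le1-\delta/x$, and $\gamma_m/k_m\le1/2$. So \eqref{eq:layers} gives $z\le\max(x-\delta,\,x/2)\le2/3$. Hence $xz/2\le1/3\le\delta$, and $1+\zeta\le\frac32(e^{2/3}-1)<\frac32<1/q$. This proves \eqref{eq:two}.
\end{itemize}

\emph{Step 5: the contradiction.}
Let $w_l=W_{l+1}-W_l$ for $j\le l\le m-2$. These weights sum to $1$ and satisfy $0\le\Omega w_l\le1$. By summation by parts and Step 4,
\begin{equation}\label{eq:ubar}
\bar u:=\sum_{l=j}^{m-2}w_lu_l=\sum_{j<i<m}\mu_iW_i+\mu_m\ge(1+\zeta)\sum_{j<i<m}\mu_i\gamma_i+\mu_m .
\end{equation}
In particular $x\ge\Omega\bar u\ge\Omega z$. So \eqref{eq:series} gives $\omega(x)\ge\Omega\zeta$. Every term on the right of \eqref{eq:account} is nonnegative by \eqref{eq:S}, and hence
\[
\Omega\Delta_j>\sum_{l=j}^{m-2}\Omega w_l(u_l-S_l)+(u_{m-1}-S_{m-1})\ge\Omega(\bar u-S_j)+\Omega\zeta\mu_m .
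\]
Dividing by $\Omega$ and using \eqref{eq:ubar}, we obtain $\Delta_j+S_j>\bar u+\zeta\mu_m\ge(1+\zeta)z$. This contradicts \eqref{eq:goal}.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:surplus}}

At a ladder the buyer always purchases, and she buys from seller $1$ whenever $v_1>\theta$. Since $\E[(v_1-\theta)^+]=c$, Lemma~\ref{lem:kww} gives
\begin{equation}\label{eq:CS}
\CS=c+\E\Big[\max_i\big(\min(v_i,\theta)-p_i\big)\Big].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Let $n=m-1$. As $c\to0$, we have $\theta\to V+1$ and $a\to0$. So $c\le a(V+1-\theta)=o(a)$, and $\varphi(0)=f(\theta)/q$ stays bounded.

By Lemma~\ref{lem:mono}(d), seller $m$'s value of $\eta(p_m)$ is at least what it would be against $n$ prominent rivals who all post $p_m$. Thus
\[
\frac1{p_m}\ge\frac{n\big(a\,\varphi(0)\,q^n+\int_0^\infty g^2\Phi^{n-1}\big)}{aq^n+q^m/m}.
\]
The denominator is at most $1/m$. Also $mn\int_{-\infty}^\infty g^2\Phi^{n-1}=1/t_0$, and $\int_{-\infty}^0g^2\Phi^{n-1}=\int_{-\infty}^0\varphi\,\Phi^ng\le a\,\varphi(0)$. Therefore
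\[
\frac1{p_m}\ge\frac1{t_0}-mn\,a\,\varphi(0)(1-q^n)=\frac1{t_0}-O(a^2).
\]
Once $a\le1/3$, Lemma~\ref{lem:gap} gives $p_i\le(1-a)p_m$ for all $i<m$. So the average price is at most $t_0(1-an/m)+O(a^2)$.

Now bound the maximum in \eqref{eq:CS} from below by the term of the seller with the highest value. That seller is uniformly distributed, so
\[
\CS\ge\E[\max_iv_i]-(m-1)c-\frac1m\sum_ip_i\ge\CS_0+\frac nm\,t_0\,a-o(a).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Since $p_m\le\tau_i\le1$,
\[
p_i\,a\prod_{l<i}\Phi(p_i-p_l)\le p_iD_i(p_i)=\rho_i\le\prod_{l\ne i}\Phi(\tau_i-p_l)\le q^{m-i}\prod_{l<i}\Phi(p_i-p_l).
\]
The last product is positive because $\rho_i>0$. Hence $p_i\le q^{m-i}/a$.

With probability $aq^{i-1}$, seller $i$ is the cheapest seller whose value is at least $\theta$. In that event, the maximum in \eqref{eq:CS} is at least $\theta-p_i$. With probability $q^m$ there is no such seller, and the maximum is at least $V-p_1\ge\theta-2$. Therefore
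\[
\CS\ge\theta+c-\sum_{i=1}^maq^{i-1}p_i-2q^m\ge\theta+c-(m+2)q^{m-1}.\qedhere
\]
\end{proof}

\end{document}
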